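\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ang}{\operatorname{ang}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dG}{\delta_G}

\title{Circulant Binary Embedding Matches the Gaussian Distortion, Set by Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary embedding encodes unit vectors of $\R^n$ by the signs of $k$ linear measurements, so that Hamming distances approximate angles. Circulant measurements are fast to apply, and their guarantees so far bound the order of magnitude of the distortion. We prove a universality law instead. On every set of $N$ points, and for every $k=o(n/\log^8 n)$, the circulant embedding with Hadamard preprocessing has expected distortion $(1+o(1))\dG+o(k^{-1}\log N)$, where $\dG$ is the expected distortion of a dense Gaussian matrix on that same set. Without preprocessing, we prove a two-sided comparison whose error is governed by the largest entry of the points, and this dependence is sharp up to a factor $\sqrt{\log n}$. The comparison extends to continuous sets. Subspaces and sparse vectors are embedded with the Gaussian distortion to leading order. On an arbitrary subset of the sphere, the expected distortion is at most $C(\dG+1/k)\log^3 n$.
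\end{abstract}

\section{Introduction}
A matrix $B\in\R^{k\times n}$ assigns to a unit vector $x$ the code $\sgn(Bx)\in\{\pm1\}^k$. Let $d_B(x,y)$ be the fraction of bits in which the codes of $x$ and $y$ differ, and let $\ang(x,y)$ be the angle between $x$ and $y$ divided by $\pi$. The quality of the embedding on a set $T\subset S^{n-1}$ is measured by its distortion
\[
\dist(B,T)=\sup_{x,y\in T}|d_B(x,y)-\ang(x,y)|.
\]
The benchmark is a matrix $G\in\R^{k\times n}$ with independent standard normal entries, and we write
\[
\dG=\dG(T,k)=\E\dist(G,T).
\]
If $|T|=N$, Hoeffding's lemma gives $\dG\le\sqrt{k^{-1}\log N}$. This has the right order in the worst case \cite{YCP}. On clustered or low-dimensional data, however, $\dG$ can be far smaller.

Multiplication by $G$ costs $kn$ operations. We study two substitutes that cost $O(n\log n)$, namely
\[
A=RC_hD_r\qquad\text{and}\qquad A_H=RC_hD_rHD_b .
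\]
The random factors are independent and are defined as follows.
\begin{itemize}
\item $R$ keeps $k$ of the $n$ coordinates, drawn uniformly without replacement.
\item $C_h$ is the circulant matrix $(h_{j-i})_{i,j}$ of a standard Gaussian vector $h$.
\item $D_r$ and $D_b$ are diagonal, with $r$ standard Gaussian and $b$ a vector of random signs.
\item $H$ is the orthogonal Hadamard matrix. When it is used, we pad with zeros so that $n$ is a power of $2$.
\end{itemize}
These are the matrices analyzed by Oymak \cite{O}. His main theorem gives $\dist(A,T)\le\delta$ with probability $1-e^{-c\delta^3k}$ when
\begin{equation}\label{old}
k\gtrsim\delta^{-3}\log N,\qquad \delta k\rho_{cross}\log n\lesssim1,\qquad k\rho_{cross}\lesssim\delta .
\end{equation}
Here $\rho_{cross}$ bounds the entries of the points and of their normalized differences. For $A_H$ he obtains the same bit count on arbitrary points, for $\log N$ up to about $n^{1/3}$.

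One can try to improve the exponents in \eqref{old}. Even the best exponents would only show that circulant and Gaussian matrices have the same worst case up to a constant. We ask for more: on the data set at hand, is anything lost by replacing $G$ with a circulant matrix?

\smallskip
\noindent{\bf Contributions:} We show that, to leading order, nothing is lost and nothing is gained. Our first result is a two-sided estimate of $\dist(A,T)-\dG$. It contains the main theorem of \cite{O}, and it needs no assumption on differences of points. Our second result compares $A_H$ with $G$ on every finite set, with a small \emph{relative} error, for $k$ almost as large as $n$. As a special case, $(1+o(1))\delta^{-2}\log N$ bits give expected distortion $\delta$ whenever $\log N=o(\delta^2n/\log^8n)$. Our third result treats continuous sets, a problem left open in \cite{O}.

The proofs never evaluate $\dG$. We exchange the rows of the two matrices one at a time inside a smoothed maximum. The cost of an exchange is a series whose terms are averages of products of signs. We show that the $n$ rows of the full circulant matrix reproduce these averages much more accurately than $k$ samples can detect.

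\subsection{Related Literature}
For dense Gaussian matrices, bounds in terms of entropy and Gaussian width appear in \cite{PV,OR}. Lower bounds driven by the local width appear in \cite{DMS2,DSt}. The remaining work that is relevant to us falls into three groups.

\noindent$\bullet$ {\bf Fast embedding of angles:} Oymak \cite{O} builds on the analysis of Yu et al.\ \cite{Yu}. A fast Johnson--Lindenstrauss map followed by a dense Gaussian matrix uses $O(\delta^{-2}\log N)$ bits and runs in time $O(n\log n)$ when $\log N\lesssim\delta^2\sqrt n$. Yi et al.\ \cite{YCP} and Dirksen and Stollenwerk \cite{DS} widen this range to nearly $\delta\sqrt n$, using a median of blockwise Hamming distances. One-bit estimators built on other fast transforms are studied in \cite{KN,Sm}.

\noindent$\bullet$ {\bf Fast embedding with random thresholds:} The closest result is due to Dirksen, Mendelson and Stollenwerk \cite{DMS1}. They combine a double circulant matrix with random thresholds in order to preserve Euclidean distances. They obtain the optimal order of bits for finite sets with $\log N$ almost linear in $n$. For general sets they match a Gaussian sufficient condition up to polylogarithmic factors. Our maps have no thresholds, and our comparison is with the actual Gaussian distortion, in both directions and including its leading constant. We borrow their idea of using the preprocessing to spread both the spectrum of the input and the entries of the output.

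\noindent$\bullet$ {\bf Universality:} Oymak and Tropp \cite{OT} prove universality of linear dimension reduction for matrices with independent entries. Lindeberg-type comparisons of free energies are used in \cite{KM,MS} for independent entries or rows. The series in Section \ref{sec:exchange} is familiar from diluted spin glasses \cite{GT}. Our rows are strongly dependent, since each of them is a modulated shift of the same vector. We handle this with an inequality of Chen, Dafnis and Paouris \cite{CDP} and a reweighting lemma of Cohen et al.\ \cite{CL}.

\section{Main results}
Throughout, $n\ge16$, and $c,C$ are positive absolute constants whose values may change. We begin with the matrix $A$.

\begin{theorem}\label{thm:A}
Let $T$ consist of $N\ge2$ unit vectors, let $\rho=\max_{x\in T}\|x\|_\infty$, and let $1\le k\le n$. For all $\beta,t\ge1$, with probability at least $1-Ce^{-t}$,
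\[
|\dist(A,T)-\dG|\le C\Big(\frac{\log N}{\beta k}+\sqrt{\frac tk}+e^{3\beta}\rho\sqrt{(\log N+t)(\log n+t)}\Big).
\]
\end{theorem}

Take $\beta=1$ and $t=c\delta^2k$. Then $\dist(A,T)\le\delta$ with probability $1-Ce^{-c\delta^2k}$ provided that
\[
k\ge C\delta^{-2}\log N,\qquad k\rho^2\log n\le1,\qquad \delta k\rho\le1 .
\]
Since $\rho\le\rho_{cross}$, these conditions follow from \eqref{old}. Thus Theorem \ref{thm:A} contains the main theorem of \cite{O}. Now let $\beta$ and $t$ grow slowly. If $N\to\infty$, $\log N\le k$ and $k\rho^2\log n\to0$, we find
\[
\dist(A,T)=\dG+o\big(\sqrt{k^{-1}\log N}\big)\quad\text{in probability}.
\]
The next result shows that this can fail once $k\rho^2$ is large. The last term of Theorem \ref{thm:A} is therefore needed, up to the factor $\sqrt{\log n}$.

\begin{proposition}\label{prop:sharp}
Let $L,q$ be positive integers with $2Lq\le n$. There is a set $T$ of $N=4^L$ unit vectors with $\rho=(2Lq)^{-1/2}$ such that $\E\dist(A,T)\ge c\rho\sqrt{\log N}$ for every $k$.
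\end{proposition}
\begin{proof}
Take $2L$ disjoint blocks of $q$ coordinates. Let $T$ consist of the vectors that are constant and equal to $\pm\rho$ on each block, and zero elsewhere. Let $Y_j$ be the sum of $r_i^2$ over block $j$. Let $x$ be positive on every block. In each pair of blocks $(2j-1,2j)$, let $y$ be positive on the block with the larger sum and negative on the other. Then $\ang(x,y)=1/2$, while the cosine of the angle between $D_rx$ and $D_ry$ is
\[
Q=\sum_{j\le L}|Y_{2j-1}-Y_{2j}|\Big/\sum_{j\le 2L}Y_j .
\]
Given $r$, the mean of $d_A(x,y)$ is $\arccos(Q)/\pi\le 1/2-Q/\pi$. The direction and the length of a Gaussian vector are independent, so $Q$ is independent of its denominator. Hence $\E Q=\E|Y_1-Y_2|/(2q)\ge cq^{-1/2}=c\rho\sqrt{2L}$.
\end{proof}

With Hadamard preprocessing, no assumption on the points is needed. We only constrain the number of bits.

\begin{condition}\label{cond}
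The ratio $\eta=k(\log n)^8/n$ is at most $1$.
\end{condition}

\begin{theorem}\label{thm:H}
Under Condition \ref{cond}, every set $T$ of $N\ge2$ unit vectors satisfies
\[
|\E\dist(A_H,T)-\dG|\le C\Big(\eta^{1/4}\dG+\frac{\log N}{k\log(e/\eta)}\Big).
\]
The same bound holds for $\E|\dist(A_H,T)-\dG|$ after $Ck^{-1/2}$ is added to the right side.
\end{theorem}

In particular, if $\eta\to0$ and $\log N=O(k)$, the difference of the expected distortions is $o(\sqrt{k^{-1}\log N})$. This includes the regime of constant distortion.

For a closed set $T\subset S^{n-1}$, let $\mathcal N(\eps)$ be the largest size of an $\eps$-separated subset in the Euclidean metric. Define the entropy and the local width by
\[
L(\eps)=1+\log\mathcal N(\eps),\qquad w(\eps)=\E\sup\{g^*(x-y):x,y\in T,\ \|x-y\|_2\le\eps\},
\]
where $g$ is a standard Gaussian vector.

\begin{theorem}\label{thm:cont}
Assume Condition \ref{cond}. For every closed $T\subset S^{n-1}$, every $\eps>0$ and every $1\le\beta\le\log(e/\eta)$,
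\[
|\E\dist(A_H,T)-\dG|\le C\Big(\eta^{1/4}\dG+\frac{L(\eps)}{\beta k}+e^\beta(\log n)^3\Big[\eps+\Big(\frac{w(\eps)^2}{k}\Big)^{1/3}\Big]\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume Condition \ref{cond}.
\begin{enumerate}
\item[(a)] Let $T$ be a $u$-separated set of $N\ge3$ unit vectors. If $\eta\to0$ and $uk/\log N\to\infty$, then $\E\dist(A_H,T)/\dG\to1$.
\item[(b)] Let $T$ be the set of unit vectors in a union of $J$ subspaces of dimension $d_0$, and put $d=d_0+\log J$. If $d\le k\le n/\log^9n$, then $\E\dist(A_H,T)\le C\sqrt{d/k}$. For a single subspace of dimension at least $2$, and for the $s$-sparse vectors, we also have $\E\dist(A_H,T)/\dG\to1$ in this range when $k/d\to\infty$.
\item[(c)] Every closed $T\subset S^{n-1}$ satisfies $\E\dist(A_H,T)\le C(\dG+1/k)\log^3n$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the lower bounds on $\dG$ from Appendix \ref{app:gauss}.

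(a) Lemma \ref{lem:sud} gives $k^{-1}\log N=o(\dG)$. Now apply Theorem \ref{thm:H}.

(b) For $\eps\le1$ we have $L(\eps)\le Cd\log(3/\eps)$ and $w(\eps)\le C\eps\sqrt d$. Apply Theorem \ref{thm:cont} with $\eps=d/(k\log^6n)$ and $\beta=\log\log n$. Its right side is at most $C\eta^{1/4}\dG+C(d/k)\log(ek/d)$.

When $x$ and $y$ range over two fixed subspaces, the sets $\{a:\sgn(a^*x)\ne\sgn(a^*y)\}$ have VC dimension $O(d_0)$. The VC bound, the bounded differences inequality and a union bound over $J^2$ pairs give $\dG\le C\sqrt{d/k}$. The two special sets contain $\max\{3,e^{cd}\}$ points at mutual distance at least $c$. For them, Lemma \ref{lem:sud} gives $\dG\ge c\sqrt{d/k}$.

(c) Take $\eps=C_0(\dG+1/k)$ as in Lemma \ref{lem:width}. If $\eps>1/68$, the claim is trivial. Otherwise combine that lemma with Theorem \ref{thm:cont} for $\beta=1$.
\end{proof}

\section{Conclusions and Open Problems}
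On finite sets, circulant and Gaussian binary embeddings have the same distortion up to the lower-order errors above. Upper and lower bounds proved for Gaussian matrices therefore transfer to the fast maps together with their constants. Several questions remain.
\begin{itemize}
\item {\bf Very fine scales:} The factor $\log^3n$ in Corollary \ref{cor}(c) comes from pairs of points at distance $O(\dG+1/k)$. We do not know whether it can be removed for every set.
\item {\bf Range and tails:} We have not optimized the exponent $8$ in Condition \ref{cond}. Our comparisons for $A_H$ hold in expectation, and it would be useful to compare large deviations as well.
\item {\bf Rademacher modulation:} Proposition \ref{prop:sharp} exploits the fluctuations of $|r_i|$. If $r$ consists of random signs, does Theorem \ref{thm:H} hold without the Hadamard layer?
\end{itemize}

The remaining sections prove the three theorems, with the following notation. We put $\ell=\log n$ and $\sgn(0)=1$. The standard Gaussian measure in any dimension is $\gamma$, and $\mu(f)=\int f\,d\mu$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Euclidean norm of the $s$ largest entries of $z$ in modulus is $\|z\|_{[s]}$; it equals $\|z\|_2$ if $s$ exceeds the dimension. The entrywise product is $\odot$, and $F$ is the unitary Fourier matrix. Both $C_u$ and the map $h\mapsto C_hu$ have norm $\sqrt n\|Fu\|_\infty$. Unit vectors satisfy $\|x-y\|_2/\pi\le\ang(x,y)\le\|x-y\|_2/2$. We use Gaussian concentration and the inequalities of Bernstein, Chevet, Dudley and Sudakov as they appear in \cite{V}.

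\section{Reducing the Distortion to Sign Moments}\label{sec:exchange}
In this section $M\in\R^{n\times n}$ is any fixed matrix and $|T|=N$.

\begin{definition}[Sign moments]
Let $\mu_q$ be the empirical measure of $q$ rows of $M$ drawn uniformly without replacement. For $v=(v_1,\dots,v_m)\in T^m$ and a probability measure $\mu$ on $\R^n$, put
\[
\chi_v(a)=\prod_{j=1}^m\sgn(a^*v_j),\qquad \Delta_m(\mu)=\max_{v\in T^m}|\mu(\chi_v)-\gamma(\chi_v)| .
\]
\end{definition}

\begin{lemma}\label{lem:exchange}
Let $\beta\ge1$ and $\tau=\tanh\beta$, and let $\E_R$ denote expectation over the choice of rows. Then
\[
|\E_R\dist(RM,T)-\dG|\le\frac{\log(2N^2)}{2\beta k}+\frac1k\sum_{q=n-k+1}^n\ \sum_{m\ge1}\frac{\tau^m}{m}\E_R\Delta_{2m}(\mu_q).
\]
\end{lemma}
\begin{proof}
Let $f$ range over the list of $2N^2$ functions $\pm\chi_{(x,y)}$ with $x,y\in T$. For a matrix $B$ with rows $a_1,\dots,a_k$, the average of $\chi_{(x,y)}(a_i)$ is $1-2d_B(x,y)$. Also $\gamma(\chi_{(x,y)})=1-2\ang(x,y)$. Hence the function
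\[
\Phi(B)=\frac1{2\beta k}\log\sum_f\exp\Big(\beta\sum_{i=1}^k\big(f(a_i)-\gamma(f)\big)\Big)
\]
satisfies $0\le\Phi(B)-\dist(B,T)\le\log(2N^2)/(2\beta k)$.

Fix all rows except one, and call that row $a$. Since $f=\pm1$, we have $e^{\beta f}=(1+\tau f)\cosh\beta$. So there is a probability vector $(p_f)$, depending only on the other rows, such that up to a term independent of $a$,
\[
2\beta k\,\Phi=\log\Big(1+\tau\sum_fp_ff(a)\Big)=\sum_{m\ge1}\frac{(-1)^{m+1}\tau^m}{m}\Big(\sum_fp_ff(a)\Big)^m .
\]
The $m$th power is a convex combination of functions $\pm\chi_v$ with $v\in T^{2m}$. Therefore changing the law of $a$ from $\gamma$ to $\mu$ changes the mean of $\Phi$ by at most $k^{-1}\sum_m\tau^m\Delta_{2m}(\mu)/m$.

Let $B^{(j)}$ consist of the first $j$ rows of $RM$, in the order drawn, followed by the last $k-j$ rows of an independent $G$. Condition on the first $j-1$ sampled indices and on the last $k-j$ rows of $G$. Row $j$ has law $\gamma$ in $B^{(j-1)}$. In $B^{(j)}$ its law is the empirical measure of the rows of $M$ not yet drawn, and this random measure is distributed as $\mu_{n-j+1}$. Summing the resulting bounds on $|\E\Phi(B^{(j)})-\E\Phi(B^{(j-1)})|$ over $j$ proves the lemma.
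\end{proof}

Since $1-\tau\ge e^{-2\beta}$, we have
\begin{equation}\label{series}
\sum_m m^{1/2}\tau^m\le Ce^{3\beta},\qquad\sum_m m^2\tau^m\le Ce^{6\beta}.
\end{equation}
It therefore suffices to bound $\Delta_m$ with a polynomial dependence on $m$.

\section{Controlling the Empirical Distribution of the Rows}
Both matrices are handled with the next lemma. It requires no regularity of the sets involved, so the discontinuity of the sign costs nothing.

\begin{lemma}\label{lem:dec}
Let $Z_1,\dots,Z_n$ be jointly Gaussian vectors in $\R^m$ with means $\nu_i$ and covariances $\Sigma_i$. Suppose that the covariance of their concatenation has norm at most $p$, and put
\[
\varphi^2=\frac1n\sum_i\big(\|\nu_i\|_2^2+\|\Sigma_i-I\|_F^2\big).
\]
For any Borel sets $E_i$ and any $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big|\Big(\frac1n\sum_i1_{E_i}(Z_i)\Big)^{1/2}-\Big(\frac1n\sum_i\gamma(E_i)\Big)^{1/2}\Big|\le\sqrt{\frac{2pu}n}+5\varphi .
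\]
\end{lemma}
\begin{proof}
At most $4\varphi^2n$ indices have $\|\Sigma_i-I\|_F>1/2$. Deleting them from the sums changes each square root by at most $2\varphi$. The remaining indices have $\Sigma_i\succeq I/2$, so Theorem \ref{thm:cdp} applies to them with exponent $2p$. Put $q_i=\Pro(Z_i\in E_i)$. For every real $\lambda$,
\[
\E\exp\Big(\frac{\lambda}{2p}\sum_i1_{E_i}(Z_i)\Big)\le\prod_i\big(1+q_i(e^\lambda-1)\big)^{1/(2p)}\le\exp\Big(\frac{e^\lambda-1}{2p}\sum_iq_i\Big).
\]
By Lemma \ref{lem:poisson}, the first square root is within $\sqrt{2pu/n}$ of $(n^{-1}\sum_iq_i)^{1/2}$ with the stated probability.

The squared Hellinger distance is at most the relative entropy. Moreover $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. Hence
\[
\big(\sqrt{q_i}-\sqrt{\gamma(E_i)}\big)^2\le\tfrac12\big(\|\nu_i\|_2^2+\operatorname{tr}(\Sigma_i-I-\log\Sigma_i)\big)\le\|\nu_i\|_2^2+\|\Sigma_i-I\|_F^2 .
\]
By the Euclidean triangle inequality, replacing $q_i$ by $\gamma(E_i)$ costs at most $\varphi$.
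\end{proof}

\subsection{Points with small entries}
The span of $m$ points with small entries may contain very spiky vectors. Lemma \ref{lem:dec} is then of no direct use. We split $r$ into two independent parts. The lemma handles the first part, and averaging over that part makes the sign moments Lipschitz in the second.

\begin{theorem}\label{thm:momA}
Let $M=C_hD_r$, let $T$ and $\rho$ be as in Theorem \ref{thm:A}, and let $1\le t\le n$. With probability at least $1-Ce^{-t}$, for all $m\ge1$,
\[
\Delta_m(\mu_n)\le Cm^{3/2}\rho\sqrt{(\log N+t)(\ell+t)} .
\]
\end{theorem}
\begin{proof}
Put $\lambda=\ell+t$ and $h'=(h_j^2-1)_j$. By Lemma \ref{lem:circ} we may fix $h$ with $\|C_h\|^2,\|C_{h'}\|^2\le Cn\lambda$. Let $D_i$ be the diagonal matrix formed from row $i$ of $C_h$. For any two matrices $U,U'$ with rows $U_j,U_j'$, $j\le n$, we have
\begin{equation}\label{rms}
\frac1n\sum_i\|U^*(D_i^2-I)U'\|_F^2\le C\lambda\sum_j\|U_j\|_2^2\|U_j'\|_2^2 .
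\end{equation}
Indeed, for columns $u,u'$ the vector $(u^*(D_i^2-I)u')_i$ equals $C_{h'}(u\odot u')$. Similarly, for $z\in\R^n$,
\begin{equation}\label{op}
\sum_i\|U^*D_iz\|_2^2=\|C_hD_zU\|_F^2\le Cn\lambda\|z\|_2^2\max_j\|U_j\|_2^2 .
\end{equation}

Fix $v\in T^m$ and let $X$ have columns $v_1,\dots,v_m$. Let $W$ be the diagonal matrix given by Theorem \ref{thm:reweight} with $\alpha=2m\rho^2$. At most $1/(2\rho^2)$ of its diagonal entries differ from $1$, so $\|Wv_j\|_2^2\ge1/2$ for each $j$. Write $WX=YP$, where the columns of $Y$ are an orthonormal basis of the range of $WX$. The rows of $Y$ have squared norm at most $\alpha$. Put $X'=(I-W^2)^{1/2}X$. Its rows have squared norm at most $m\rho^2$.

Write $r=Wr'+(I-W^2)^{1/2}r''$ with independent standard Gaussian vectors $r',r''$. The transpose of row $i$ of $MX$ is
\[
X^*D_ir=P^*Z_i+\xi_i,\qquad Z_i=Y^*D_ir',\qquad\xi_i=X'^*D_ir'' .
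\]
For $\xi\in\R^m$, let $\psi(\xi)$ be the expected product of the signs of the coordinates of $P^*g+\xi$, where $g$ is standard Gaussian. These coordinates have variances $\|Wv_j\|_2^2\ge1/2$, so their densities are bounded by $1$. Consequently
\begin{equation}\label{lip}
|\psi(\xi)-\psi(\xi')|\le2\|\xi-\xi'\|_1\le2\sqrt m\,\|\xi-\xi'\|_2 .
\end{equation}

\noindent$\bullet$ {\bf Fluctuation due to $r'$:} Condition on $r''$. By \eqref{op} and \eqref{rms}, the centered vectors $Z_i$ satisfy the assumptions of Lemma \ref{lem:dec} with $p=Cn\lambda\alpha$ and $\varphi^2\le C\lambda\alpha m$. Let $E_i$ be the set of $z$ for which the signs of $P^*z+\xi_i$ have product $1$. With probability at least $1-2e^{-u}$,
\[
\Big|\mu_n(\chi_v)-\frac1n\sum_i\psi(\xi_i)\Big|\le C\rho\sqrt{\lambda m(u+m)} .
\]

\noindent$\bullet$ {\bf Fluctuation due to $r''$:} By \eqref{lip} and \eqref{op}, the average $n^{-1}\sum_i\psi(\xi_i)$ is a $Cm\rho\sqrt\lambda$-Lipschitz function of $r''$. With probability at least $1-2e^{-u}$, it is within $Cm\rho\sqrt{\lambda u}$ of its mean.

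\noindent$\bullet$ {\bf Bias:} There is no bias if $X'=0$. Otherwise write $X'=Y'P'$, where $Y'$ has at most $m$ orthonormal columns, and put $S_i=Y'^*D_i^2Y'$. Then $\xi_i$ has the law of $P'^*S_i^{1/2}g$. Since $P^*P+P'^*P'=X^*X$, we also have $\gamma(\chi_v)=\E\psi(P'^*g)$. The identity $S_i^{1/2}-I=(S_i-I)(S_i^{1/2}+I)^{-1}$ and \eqref{lip} give
\[
|\E\psi(\xi_i)-\gamma(\chi_v)|\le2\sqrt m\,\|P'^*(S_i-I)\|_F=2\sqrt m\,\|X'^*(D_i^2-I)Y'\|_F .
\]
By \eqref{rms}, the average of the right side over $i$ is at most $Cm^{3/2}\rho\sqrt\lambda$.

Add the three estimates with $u=m\log N+m+t$. A union bound over $v\in T^m$ and $m\ge1$ completes the proof.
\end{proof}

\subsection{Arbitrary points}
From now on $M=C_hD_rHD_b$. A \emph{cylinder of rank at most $m$} is a set $\{a\in\R^n:X^*a\in E_0\}$, where $X$ has at most $m$ orthonormal columns and $E_0$ is Borel. The square roots in the next bound make it more accurate on sets of small measure. This is the source of the relative error in Theorem \ref{thm:H}.

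\begin{theorem}\label{thm:cyl}
Let $L\ge1$, and let $\mathcal C$ be a family of at most $e^L$ cylinders of rank at most $m$. For $1\le q\le n$,
\[
\E\max_{E\in\mathcal C}\Big(\sqrt{\mu_q(E)}-\sqrt{\gamma(E)}\Big)^2\le CL\Big(\frac1q+\frac{m^2\ell^6}{n}\Big).
\]
\end{theorem}
\begin{proof}
Lemmas \ref{lem:poisson} and \ref{lem:sampling} give $\E\max_E(\sqrt{\mu_q(E)}-\sqrt{\mu_n(E)})^2\le CL/q$. So it suffices to treat $q=n$. We may assume $m^2\ell^6L\le cn$, because the left side is at most $1$.

Put $s=\lceil L\rceil+1$. Collect the columns of all the matrices $X$ that define the cylinders, along with the normalized sums of two columns of the same $X$. This gives at most $m^2e^L\le n^s$ unit vectors. Apply Lemma \ref{lem:spread} with $U=F$, and use polarization. With probability at least $1-C/n$, each matrix $Y=D_rHD_bX$ and each of its columns $y$ satisfy
\[
\|Y^*Y-I\|_F^2\le Cm^2\ell^6L/n,\qquad\|Fy\|_{[s]}\le\kappa:=C\ell^{5/2}\sqrt{s/n}.
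\]
Fix such $r$ and $b$, and consider one cylinder $E$.

Let $\Omega$ be the set of frequencies at which $|Fy|>\kappa/\sqrt s$ for some column $y$. It has at most $ms$ elements. It is closed under negation because the columns are real. So the orthogonal projection $\Pi$ onto these frequencies is real and commutes with cyclic shifts. Splitting $\Omega$ into $m$ sets of size at most $s$ shows that $\|\Pi Y\|_F^2\le m^2\kappa^2\le1$.

In the decomposition
\[
MX=C_h\Pi Y+C_h(I-\Pi)Y,
\]
the first term depends only on $\Pi h$ and the second only on $(I-\Pi)h$. Condition on $\Pi h$. The rows of $MX$ are then jointly Gaussian. Their means are the rows of $C_h\Pi Y$, and each has covariance $Y^*Y-Y^*\Pi Y$. Their joint covariance has norm at most
\[
n\sum_y\|F(I-\Pi)y\|_\infty^2\le Cm\ell^5 .
\]
Apply Lemma \ref{lem:dec} with $p=Cm\ell^5$ and $u=L+\ell\le2L\ell$. Outside an event of probability $2e^{-L}/n$,
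\[
\Big(\sqrt{\mu_n(E)}-\sqrt{\gamma(E)}\Big)^2\le C\Big(\frac{m\ell^6L}n+\frac{\|C_h\Pi Y\|_F^2}{n}+\|Y^*Y-I\|_F^2+\|\Pi Y\|_F^4\Big).
\]
Take a union bound over $\mathcal C$, and then intersect with the event $\|C_h\|^2\le Cn\ell$ from Lemma \ref{lem:circ}. With probability at least $1-C/n$, all the right sides are at most $Cm^2\ell^6L/n$. The exceptional events contribute at most $C/n$ to the expectation.
\end{proof}

We now chain over scales. At each scale, the entropy of $T$ is bounded in terms of $\dG$ itself.

\begin{theorem}\label{thm:momH}
Assume Condition \ref{cond} and $|T|=N\ge2$. Put $\bar\delta=\dG+k^{-1}\log N$. For all even $m$ and all $n/2\le q\le n$,
\[
\E\Delta_m(\mu_q)\le Cm^3\sqrt\eta\;\bar\delta .
\]
\end{theorem}
\begin{proof}
For $x\in T$, the entries of $Mx$ and $Gx$ are almost surely nonzero. So replacing $x$ by $-x$ changes neither $\E\Delta_m(\mu_q)$ nor $\dG$. We may therefore assume that $x^*x_0\ge0$ for a fixed $x_0\in T$ and all $x\in T$.

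Put $T_0=T$ and $u_j=2^j/k$. Let $T_j$ be a maximal $u_j$-separated subset of $T_{j-1}$. Choose a map $\pi_j:T_{j-1}\to T_j$ that moves each point by at most $u_j$. Stop at the first $J$ for which $T_J$ is a single point, so that $J\le C\ell$. Since $m$ is even, $\chi_v\equiv1$ for $v\in T_J^m$. Telescoping gives
\[
\Delta_m(\mu_q)\le\sum_{j=1}^J\max_{v\in T_{j-1}^m}\big|(\mu_q-\gamma)(\chi_v-\chi_{\pi_jv})\big| .
\]

Let $L_j=\log|T_{j-1}|$, so that $\log2\le L_j\le\log N\le k\bar\delta$. We claim that
\begin{equation}\label{scale}
u_jL_j\le Ck\bar\delta^2 .
\end{equation}
This is clear when $u_j\le C\bar\delta$, which covers $j=1$. Otherwise, apply Lemma \ref{lem:sud} to the $u_{j-1}$-separated set $T_{j-1}$. The minimum there must be attained by the square root, and so $u_{j-1}L_j\le Ck\dG^2$.

Each increment has the form $\chi_v-\chi_{\pi_jv}=2(1_{E^+}-1_{E^-})$. Here $E^\pm$ are cylinders of rank at most $2m$. They satisfy $\gamma(E^\pm)\le mu_j$, because on them at least one of the $m$ signs changes. There are at most $2e^{mL_j}$ such cylinders. Let $\zeta$ be the maximum of $|\sqrt{\mu_q(E)}-\sqrt{\gamma(E)}|$ over them. Theorem \ref{thm:cyl} gives $\E\zeta^2\le Cm^3\ell^6L_j/n$. Also $|\mu_q(E)-\gamma(E)|\le2\zeta\sqrt{\gamma(E)}+\zeta^2$. By \eqref{scale}, level $j$ contributes in expectation at most
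\[
Cm^3\Big(\sqrt{\frac{\ell^6u_jL_j}n}+\frac{\ell^6L_j}n\Big)\le Cm^3\Big(\sqrt{\frac{\ell^6k}n}+\frac{\ell^6k}n\Big)\bar\delta\le\frac{Cm^3\sqrt\eta}{\ell}\,\bar\delta .
\]
Summing over the $J\le C\ell$ levels proves the theorem.
\end{proof}

\section{Final comparison analysis}

\begin{proof}[Proof of Theorem \ref{thm:A}]
The claim is trivial for $t>n$. Otherwise, fix $M=C_hD_r$ in the event of Theorem \ref{thm:momA}. Hoeffding's inequality for sampling without replacement \cite{Hoe}, applied to the $N^m$ functions $\chi_v$, gives
\[
\E_R\Delta_m(\mu_q)\le\Delta_m(\mu_n)+C\sqrt{m(\log N)/q}.
\]
The average of $q^{-1/2}$ over $n-k<q\le n$ is at most its average over $1\le q\le n$. The latter is at most $2n^{-1/2}\le2\rho$. Lemma \ref{lem:exchange} and \eqref{series} now yield
\[
|\E_R\dist(A,T)-\dG|\le\frac{C\log N}{\beta k}+Ce^{3\beta}\rho\sqrt{(\log N+t)(\ell+t)} .
\]
Lemma \ref{lem:sampling} bounds the fluctuation due to $R$ by $C\sqrt{t/k}$ with the required probability.
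\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
Condition \ref{cond} implies $k\le n/2$. Apply Lemma \ref{lem:exchange} conditionally on $M$, and then take expectations. By Theorem \ref{thm:momH} and \eqref{series},
\[
\E\big|\E_R\dist(A_H,T)-\dG\big|\le\frac{C\log N}{\beta k}+Ce^{6\beta}\sqrt\eta\,\Big(\dG+\frac{\log N}k\Big).
\]
Choose $\beta=1+\frac1{24}\log(1/\eta)$. Then $e^{6\beta}\sqrt\eta=e^6\eta^{1/4}$, and $\eta^{1/4}\le C/\log(e/\eta)$. This proves the first claim. The second follows from Lemma \ref{lem:sampling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
As in \cite{OR,DMS1}, we split the distortion into a part on a net and a local part. Let $V$ be a maximal $\eps$-separated subset of $T$, and let $\pi:T\to V$ be a nearest point map. For every matrix $B$, the triangle inequality gives
\begin{equation}\label{net}
0\le\dist(B,T)-\dist(B,V)\le\eps+2\sup_{x\in T}d_B(x,\pi x).
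\end{equation}
We have $\dG(V,k)\le\dG(T,k)$. So Theorem \ref{thm:H} compares the expected distortions on $V$ with an error at most $C\eta^{1/4}\dG+CL(\eps)/(\beta k)$. If $|V|=1$, both distortions vanish. Put $\sigma=\eps+(w(\eps)^2/k)^{1/3}$. By \eqref{net}, it remains to show that for $B=A_H$ and for $B=G$,
\begin{equation}\label{local}
\E\sup_{x\in T}d_B(x,\pi x)\le C\Big(\frac{L(\eps)}{\beta k}+e^\beta\ell^3\sigma\Big).
\end{equation}

Let $s=\lfloor\ell^3\sigma k\rfloor+1$, so that $w(\eps)/\sqrt s\le\sigma\ell^{-3/2}$. By Lemma \ref{lem:local}, outside an event of probability $C/n$,
\[
\sup_{x\in T}\|B(x-\pi x)\|_{[s]}\le C_1\ell^3\sigma\sqrt s
\]
for an absolute constant $C_1$. The exceptional event is harmless, because $\beta k\le k\log(en/k)\le n$. For $v\in V$, define the slab $E_v=\{a:|a^*v|\le C_1\ell^3\sigma\}$. It has $\gamma(E_v)\le C_1\ell^3\sigma$.

A row $a$ that separates $x$ from $v=\pi x$ satisfies $|a^*v|\le|a^*(x-v)|$. At most $s-1$ rows have $|a^*(x-v)|>C_1\ell^3\sigma$. Hence $d_B(x,v)\le\ell^3\sigma+n_v/k$, where $n_v$ is the number of rows of $B$ in $E_v$.

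For $B=A_H$, Jensen's inequality and Lemma \ref{lem:sampling} give
\[
\E_R\max_v\frac{n_v}k\le\frac1{\beta k}\log\sum_v\E_Re^{\beta n_v}\le\frac{L(\eps)}{\beta k}+\frac{e^\beta}\beta\max_v\mu_n(E_v).
\]
By Theorem \ref{thm:cyl}, $\E\max_v\mu_n(E_v)\le C\ell^3\sigma+C\ell^6L(\eps)/n$. Since $e^\beta\le e/\eta$, we have $e^\beta\ell^6/n\le e/k$, and \eqref{local} follows. For $B=G$ the counts $n_v$ are binomial, and the same computation holds with $\gamma$ in place of $\mu_n$.
\end{proof}

\appendix
\section{Standard results}

\begin{theorem}[{\cite[Theorem 1]{CDP}}]\label{thm:cdp}
Let $Z_i$ be finitely many centered, jointly Gaussian vectors with covariances $\Sigma_i$ and joint covariance $\Sigma$. Suppose $\Sigma\preceq p\operatorname{diag}(\Sigma_1,\Sigma_2,\dots)$. Then $\E\prod_if_i(Z_i)\le\prod_i(\E f_i(Z_i)^p)^{1/p}$ for all measurable $f_i\ge0$.
\end{theorem}

\begin{theorem}[{\cite[Lemma 1]{CL}}]\label{thm:reweight}
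Let $X\in\R^{n\times m}$ and $\alpha>0$. There is a diagonal matrix $0\preceq W\preceq I$, with at most $m/\alpha$ diagonal entries different from $1$, such that the orthogonal projection onto the range of $WX$ has all diagonal entries at most $\alpha$.
\end{theorem}

\begin{theorem}[\cite{KW}]\label{thm:kw}
Let $\mathcal Z$ be a finite set of unit vectors, let $\eps,p\in(0,1)$, and let $s\ge40\log(4|\mathcal Z|/p)$. Suppose that $|\|Bz\|_2^2-1|\le\eps/4$ for all $s$-sparse unit vectors $z$. Then, with probability at least $1-p$ over the random signs $b$, we have $|\|BD_bz\|_2^2-1|\le\eps$ for all $z\in\mathcal Z$.
\end{theorem}

\begin{theorem}[{Sudakov minoration for random signs, \cite[Chapter 5]{Tal}}]\label{thm:tal}
Let $\mathcal Z\subset[-1,1]^k$ be $a$-separated in the Euclidean metric, and let $b$ be a vector of random signs. Then $\E\max_{z\in\mathcal Z}b^*z\ge c\min\{a\sqrt{\log|\mathcal Z|},a^2\}$.
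\end{theorem}

\begin{lemma}\label{lem:poisson}
Let $Y\ge0$ and $a\ge0$ satisfy $\E e^{\lambda Y}\le\exp(a(e^\lambda-1))$ for all real $\lambda$. Then $\Pro(|\sqrt Y-\sqrt a|>\sqrt u)\le2e^{-u}$.
\end{lemma}
\begin{proof}
The Chernoff exponent of either tail at level $y$ is $y\log(y/a)-y+a$. It is at least $(\sqrt y-\sqrt a)^2$, because $\log(y/a)\ge2(1-\sqrt{a/y})$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Fix $M$. For every set $E$ and every real $\lambda$, we have $\E_Re^{\lambda q\mu_q(E)}\le\exp(q\mu_n(E)(e^\lambda-1))$. Moreover, $\dist(RM,T)$ is within $C\sqrt{t/k}$ of its mean with probability at least $1-2e^{-t}$.
\end{lemma}
\begin{proof}
The first bound holds for sampling with replacement, and hence without replacement by \cite[Theorem 4]{Hoe}. For the second, reveal the sampled indices one at a time. Two outcomes of one step can be coupled by a transposition, so that the final sets differ in at most one row. The martingale increments are therefore at most $1/k$, and Azuma's inequality applies.
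\end{proof}

\section{Results on random matrices}
Lemma \ref{lem:bilinear} follows the method of Rudelson and Vershynin \cite{RV}. Lemmas \ref{lem:spread} and \ref{lem:local} are versions, for our matrix, of the spreading estimates in \cite{DMS1}.

\begin{lemma}\label{lem:circ}
Let $h'=(h_j^2-1)_j$ and $1\le t\le n$. With probability at least $1-Ce^{-t}$, both $\|C_h\|^2$ and $\|C_{h'}\|^2$ are at most $Cn(\ell+t)$.
\end{lemma}
\begin{proof}
Apply Bernstein's inequality to the real and imaginary parts of the $n$ Fourier coefficients, and take a union bound.
\end{proof}

Call an $n\times n$ matrix $U$ \emph{flat} if $\|U\|\le1$ and all its entries have modulus at most $n^{-1/2}$. The real and imaginary parts of a flat matrix are flat.

\begin{lemma}\label{lem:bilinear}
Let $U$ be real and flat, and let $1\le s\le n$. Let $\xi$ have independent centered entries with subgaussian norm at most $\sigma$. With probability at least $1-n^{-3}$, all $s$-sparse vectors $y,z$ in the unit ball satisfy $|y^*UD_\xi Hz|\le C\sigma\ell^2\sqrt{s/n}$.
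\end{lemma}
\begin{proof}
We bound $|\xi^*a|$ over the set of vectors $a=(U^*y)\odot(Hz)$. This set contains $0$ and has Euclidean radius at most $\sqrt{s/n}$. Two of its elements satisfy
\[
\|a-a'\|_2\le\|U^*(y-y')\|_\infty+\|H(z-z')\|_\infty .
\]
Each of $U^*y$ and $Hz$ lies in the convex hull of $2n$ fixed vectors with entries bounded by $\sqrt{s/n}$. By Hoeffding's inequality, some average of $q$ of these vectors approximates it within $C\sqrt{s\ell/(nq)}$ in $\|\cdot\|_\infty$. This is Maurey's argument. So for $u\le\sqrt{s/n}$, the logarithm of the covering number at radius $u$ is at most $Cs\ell^2/(nu^2)$. By a volume argument it is also at most $Cs\log(Cn/u)$. Dudley's integral is therefore at most
\[
C\int_0^{1/n}\sqrt{s\log(Cn/u)}\,du+C\int_{1/n}^{1}\frac{\ell\sqrt{s/n}}u\,du\le C\ell^2\sqrt{s/n}.
\]
The tail form of Dudley's inequality adds $C\sqrt\ell$ times the radius, which is smaller.
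\end{proof}

\begin{lemma}\label{lem:spread}
Let $U$ be flat, let $s\ge1$ be an integer, and let $\mathcal Z$ be a set of at most $n^s$ unit vectors. With probability at least $1-Cn^{-3}$, every $z\in\mathcal Z$ satisfies
\[
\|UD_rHD_bz\|_{[s]}\le C\ell^{5/2}\sqrt{s/n}
\]
and, provided that $s\ell^6\le cn$, also $|\|D_rHD_bz\|_2^2-1|\le C\ell^3\sqrt{s/n}$.
\end{lemma}
\begin{proof}
We may assume that $U$ is real. We work on the event $\|r\|_\infty^2\le16\ell$, whose complement has probability at most $n^{-3}$. On it, the first bound is trivial for $s>n$.

For $s\le n$, fix $r$ in the event of Lemma \ref{lem:bilinear}, and put $\kappa=C\ell^2\sqrt{s/n}$. Let $y$ be an $s$-sparse unit vector and let $a=H^*D_rU^*y$. Then $\|a\|_{[s]}\le\kappa$. The $s$ largest entries of $a$ contribute at most $\kappa$ to $|a^*D_bz|$. The other entries are bounded by $\kappa/\sqrt s$. By Hoeffding's inequality, they contribute at most $C\kappa\sqrt\ell$ outside an event of probability $n^{-6s}$. Take a union bound over $z\in\mathcal Z$ and over $y$ in a $1/2$-net of the unit sphere of each support. There are at most $(5n)^s$ such $y$. This proves the first bound.

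For the second bound, let $\xi_j=\min\{r_j^2,16\ell\}-\E\min\{r_j^2,16\ell\}$. Since $\min\{r_j^2,16\ell\}\le4\sqrt\ell\,|r_j|$, its subgaussian norm is at most $C\sqrt\ell$. On our event, $|r_j^2-1-\xi_j|\le C/n$. Apply Lemma \ref{lem:bilinear} with $U=H^*$ and sparsity $s'=\lceil Cs\ell\rceil$. It gives $|\|D_rHz\|_2^2-1|\le C\ell^3\sqrt{s/n}$ for all $s'$-sparse unit vectors $z$. Theorem \ref{thm:kw} with $p=n^{-3}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
Let $K$ contain $0$ and lie in the ball of radius $\eps$ around $0$. Put $w=\E\sup_{z\in K}g^*z$, and let $s\ge1$ be an integer. For $B=A_H$ and for $B=G$, with probability at least $1-C/n$,
\[
\sup_{z\in K}\|Bz\|_{[s]}\le C(\ell^3\eps\sqrt s+\ell^4w).
\]
\end{lemma}
\begin{proof}
For $G$, Chevet's inequality bounds the mean by $C(w+\eps\sqrt{s\ell})$. The supremum is $\eps$-Lipschitz in $G$, so the claim follows.

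For $A_H$ it suffices to treat the full matrix $M$. With probability at least $1-C/n$, the matrix $C_h/(C\sqrt{n\ell})$ is flat and $\|M\|\le C\ell\sqrt n$. Put $K_0=\{0\}$. For $1\le j\le J=\lceil\log_2n\rceil$, Sudakov's inequality provides a $2^{-j}\eps$-net $K_j$ of $K$ with $\log|K_j|\le C4^jw^2/\eps^2$.

Write $z\in K$ as the sum of the links between its successive approximations, plus a remainder of norm at most $\eps/n$. The links at level $j$ have length at most $3\cdot2^{-j}\eps$. There are at most $n^{s_j}$ of them, where $s_j=s+\lceil C4^jw^2/\eps^2\rceil$. Apply Lemma \ref{lem:spread} at each level, conditionally on $h$. Every link $z'$ at level $j$ then satisfies
\[
\|Mz'\|_{[s]}\le\|Mz'\|_{[s_j]}\le C\ell^3\sqrt{s_j}\,2^{-j}\eps\le C\ell^3(2^{-j}\eps\sqrt s+w).
\]
Sum over $j$, and bound the remainder using $\|M\|$.
\end{proof}

\section{Lower bounds on the Gaussian distortion}\label{app:gauss}
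These two auxiliary lemmas let us express error terms through $\dG=\dG(T,k)$.

\begin{lemma}\label{lem:sud}
Let $V\subset T$ be $u$-separated. Suppose that $|V|\ge3$, or that $V$ lies in a closed hemisphere centered at $x_0$ or $-x_0$ for some $x_0\in T$. Then
\[
\dG\ge c\min\big\{u,\sqrt{u\log|V|/k}\big\}.
\]
\end{lemma}
\begin{proof}
The first case reduces to the second by keeping at least half of the points. We may assume $\dG\le u/(4\pi)$. Let $g_i$ be the rows of $G$. For $x\in V$, define $z_x\in[-1,1]^k$ by
\[
z_{x,i}=1\{\sgn(g_i^*x)\ne\sgn(g_i^*x_0)\}-\ang(x,x_0).
\]
These variables are centered, and they are independent for different $i$. For independent random signs $b$, symmetrization gives $\E\max_x|b^*z_x|\le2k\dG$.

With probability at least $1/2$ we have $\dist(G,T)\le u/(2\pi)$. On this event, the codes of distinct $x,y\in V$ differ in at least $ku/(2\pi)$ positions. At each such position $|z_{x,i}-z_{y,i}|\ge1/2$, because $|\ang(x,x_0)-\ang(y,x_0)|\le1/2$. Apply Theorem \ref{thm:tal} conditionally on $G$, with $a^2=ku/(8\pi)$.
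\end{proof}

The next proof uses the fact that a large local width lets a nearby point cross many hyperplanes. This mechanism comes from the lower bounds in \cite{DMS2,DSt}.

\begin{lemma}\label{lem:width}
Let $\eps=C_0(\dG+1/k)$, where $C_0\ge1$ is a large absolute constant. If $\eps\le1/68$, then $L(\eps)\le Ck\eps$ and $w(\eps)^2\le Ck\eps^3$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{lem:sud} with $u=\eps$, together with $k\eps\ge1$.

Fix $v\in T$ and let $T_v=\{x\in T:\|x-v\|_2\le2\eps\}$. Write $x\in T_v$ as $x=(x^*v)v+z_x$. Then $0\le x^*v\le1$, $z_x\perp v$ and $\|z_x\|_2\le2\eps$. Put $w_v=\E\sup_{x\in T_v}g^*z_x$ and $s=\lceil16\eps k\rceil\le k/4$.

Let $S$ index the $s$ rows $g_i$ of $G$ with the smallest values of $|g_i^*v|$. The $s$th smallest of $k$ independent uniform variables on $[0,1]$ has mean $s/(k+1)$. So with probability at least $1/2$, we have $|g_i^*v|\le C_2s/k$ for all $i\in S$, where $C_2$ is an absolute constant. Condition on a value of $Gv$ with this property.

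For $i\in S$, let $g_i'$ be the projection of $-\sgn(g_i^*v)g_i$ onto $v^\perp$. These are independent standard Gaussian vectors in $v^\perp$. Let $\bar g$ be their average, and choose $x\in T_v$ to maximize $\bar g^*z_x$. The maximum has mean $w_v/\sqrt s$ and variance at most $4\eps^2/s$. It is therefore at least $(w_v-4\eps)/\sqrt s$ with probability at least $3/4$. Each $g_i'-\bar g$ is symmetric and independent of $\bar g$. So given $\bar g$, we have $g_i'^*z_x\ge\bar g^*z_x$ with probability at least $1/2$.

Suppose that $(w_v-4\eps)/\sqrt s>C_2s/k$. When all three events occur, row $i$ separates $x$ from $v$. Hence $\E d_G(x,v)\ge3s/(16k)\ge3\eps$. Since $\ang(x,v)\le\eps$, this gives $\dG\ge2\eps$, a contradiction. Thus
\[
w_v\le4\eps+C_2s^{3/2}/k\le C\sqrt{k\eps^3}.
\]

Finally, let $V$ be a maximal $\eps$-separated subset of $T$. Any two points of $T$ at distance at most $\eps$ lie in a common $T_v$ with $v\in V$. The function $\sup_{x,y\in T_v}g^*(x-y)$ is $4\eps$-Lipschitz in $g$ and has mean at most $2w_v+2\eps$. Gaussian concentration and a union bound give
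\[
w(\eps)\le2\max_{v\in V}w_v+C\eps\sqrt{L(\eps)}\le C\sqrt{k\eps^3}.\qedhere
\]
\end{proof}

\end{document}
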